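\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Exact Ancestral Sampling of Circular Band-Limited Densities with a Constant Number of Table Reads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Fourier Basis Density Model (FBM), a band-limited density on the circle, can be sampled in constant time if an approximation error is accepted. We remove this error, in the unit-cost model of exact real arithmetic with elementary functions. For every FBM with $N$ frequency terms, a table of $\bigO(N\log^{12}N)$ numbers, computed from its complex zeros, lets a loop-free program draw exact samples with a number of operations bounded by an absolute constant. In the same model, at least $N$ table entries are necessary, and evaluating the density takes $2N$ reads in the worst case. If the maximum of the density is at most $\kappa$ times its minimum, a table of $\bigO(\sqrt\kappa N)$ numbers obtained by an FFT suffices, and this version extends to any fixed dimension. Without such a bound, the circle is exceptional. In dimension $d\ge2$ and for even $N$, a loop-free exact sampler with a table of any fixed size must read $(N+1)^d-1$ entries in the worst case, even for strictly positive FBMs. This is tight up to a factor of about two.
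\end{abstract}

\section{Introduction}

A density model can generate data only if it can be sampled. The Fourier Basis Density Model (FBM)~\cite{fbm} describes a density by a nonnegative Fourier series with $N$ frequency terms. De la Fuente, Singh and Ballé~\cite{daas} sample it by Discretized Approximate Ancestral Sampling (DAAS), which draws one of $K$ grid points and adds noise to it. Each sample takes constant time, and they bound the total variation error by $\bigO(N^3/K^2)$.

DAAS is modeled on the Nyquist--Shannon theorem~\cite{shannon}, in which a discretization loses nothing. The error arises because the sinc kernel takes negative values and cannot serve as a noise density. For a distribution on $N$ points there is no such conflict between speed and accuracy: the alias method~\cite{walker} is exact, takes constant time in the worst case, and stores $\bigO(N)$ numbers. We ask whether a band-limited density, which has $2N$ parameters, can be sampled in the same way.

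There is reason for doubt. The density on any interval, however short, determines all $2N$ parameters, while one run of the sampler may see only a few numbers. The density can also have clusters of zeros on arbitrarily many scales, near which its Fourier series cancels almost completely.

We prove the following, counting exact operations on real numbers as specified in Section~\ref{sec:fbm}.
\begin{itemize}
\item Every FBM on the circle can be sampled exactly in constant worst-case time from a table of $\bigO(N\log^{12}N)$ numbers, which is built from its complex zeros (Theorem~\ref{thm:main}).
\item For densities with a bounded ratio of maximum to minimum, in any fixed dimension, it is enough to run DAAS twice on an oversampled grid and to choose between the two results after reading four grid values (Theorem~\ref{thm:grid}).
\item The table size of Theorem~\ref{thm:main} is optimal up to logarithmic factors. In two or more dimensions, no table of fixed size saves more than a constant fraction of the reads in the worst case (Theorem~\ref{thm:lower}).
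\end{itemize}

Section~\ref{sec:related} discusses other methods, and Section~\ref{sec:fbm} fixes the setting. Section~\ref{sec:method} presents the sampler and the bounds, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Related work}
\label{sec:related}

\textbf{Inverse Transform Sampling.} Numerical inversion of the distribution function~\cite{olver} is accurate in practice, but its cost depends on the accuracy requested.

\textbf{Rejection Sampling.} Rejection is exact, and is used for densities given by Fourier coefficients~\cite{devroye89} and for other band-limited densities~\cite{agarwal}. The Fejér kernel method of Olofsson, as described in~\cite{daas}, also relies on it. A fine envelope and squeeze make the \emph{expected} time small~\cite{devroye86}, but the number of trials is unbounded. Our concern is the worst case.

\textbf{Loop-Free Sampling.} Besides the alias method, this class contains the acceptance--complement method~\cite{kronmal} and Devroye's one-line generators for particular families~\cite{devroye96}. Alias tables for polynomial weights on a finite grid were recently compressed for quantum state preparation~\cite{liu}.

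\textbf{Randomly Shifted Grids.} Evaluating an FBM on a randomly shifted grid and drawing one of the grid points gives an exact sample. This device is known from quantum phase estimation~\cite{apeldoorn}. It costs one FFT per sample, and is the fastest earlier exact method with bounded running time that we know for general FBMs.

Our proofs borrow several ideas. The identity behind our choice between two candidates also underlies tournament sampling~\cite{synthid}. Removing a bias with one random term of a telescoping sum is standard~\cite{rhee}. Hierarchies of local expansions are used in the fast multipole method~\cite{fmm} and for approximate polynomial evaluation~\cite{moroz}. Piecewise comparison of a polynomial with monomials, with constants depending on the degree, appears in~\cite{crw}. What we add is an exact expansion of near-linear size in which every correction term is small \emph{relative to the value of the polynomial}, however the zeros are placed. Our lower bounds count parameters, as in~\cite{frt}. The bound for evaluation is a real analogue of~\cite{miltersen}, and gaps between sampling and computing in Boolean models are studied in~\cite{viola}.

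\section{Fourier Basis Density Model}
\label{sec:fbm}

An FBM of degree $N$ on the torus $[-1,1)^d$ is a density
\begin{equation}
p(x)\propto\Bigl|\sum_{k\in\{0,\dots,N\}^d}a_k\,e^{-\pi i k\cdot x}\Bigr|^2,\qquad a_k\in\mathbb C .
\end{equation}
The case $d=1$ is the model of~\cite{fbm,daas}. By the Fejér--Riesz theorem, it contains every density on the circle that is a trigonometric polynomial of degree at most $N$. Its \emph{complex zeros} are those of $\sum_k a_kz^k$. The version on the real line in~\cite{fbm} is an elementary change of variables, so samplers for the circle carry over to it.

A \emph{sampler} consists of a table of $S$ real numbers, which depends on $p$, and a program, which does not. The program may depend on $N$, $d$ and $S$. Each of the following operations is exact and has unit cost:
\begin{itemize}
\item arithmetic and comparisons;
\item $\exp$, $\log$, $\arctan$, and $\sin$ on a bounded range that may depend on $N$ and $S$;
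\item drawing a uniform number from $[0,1]$, or a uniform integer from a range of length at most $S$;
\item reading one table entry.
\end{itemize}
This is the usual idealization of random variate generation~\cite{devroye86}, except that we exclude integer parts of unbounded numbers. These would allow many numbers to be hidden in the digits of one. A program is \emph{loop-free} if its number of operations is bounded over all tables and all random draws.

\section{Exact Ancestral Sampling}
\label{sec:method}

\begin{algorithm}[t]
\KwIn{Table for $p$.}
\KwOut{One sample from $p$.}
\For{$i\in\{1,2\}$}{
draw an ancestor $n_i$ by the alias method\;
draw $X_i$ from the kernel of $n_i$\;
draw an unbiased estimate $R_i$ of $p(X_i)/q(X_i)$\;
}
\Return $X_1$ with probability $(1+R_1-R_2)/2$, otherwise $X_2$\;
\caption{Exact Ancestral Sampling}
\label{alg}
\end{algorithm}

Algorithm~\ref{alg} has three steps. We describe a \emph{grid version}, for densities bounded away from zero, and a \emph{general version}, for all FBMs on the circle.

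\subsection{Step 1: sampling two candidates}

The candidates are independent ancestral samples from a density $q$ close to $p$. In the grid version, let $K=5L$ with $L\ge N$ odd, and let $x_k=-1+2k/K$ coordinatewise, with indices taken modulo $K$. We draw $n$ with probability $(2/K)^dp(x_n)$ and put $X=x_n+2U/K$, where $U$ is uniform on $[-\frac12,\frac12]^d$. This is DAAS with uniform noise, and $q(X)=p(x_n)$.

In the general version, the ancestors are intervals adapted to the complex zeros. In the variable $y=\tan(\pi x/2)$, each kernel is proportional to a monomial $(y-a)^\nu$ on its interval.

\subsection{Step 2: estimating the density ratio}

We never evaluate $p(X)$. In the grid version, we draw a single term of a sinc interpolation formula. Let
\[
s_L(y)=\frac{\sin(\pi Ly/2)}{L\sin(\pi y/2)},\qquad v(y)=\prod_{i=1}^d s_K(y_i)\,s_L(y_i)^3 .
\]
Draw an offset $J$ with probability $\psi(j)\propto\prod_i(1+|j_i|)^{-2}$, where $|j_i|\le(K-1)/2$, and put
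\begin{equation}
R=1+\Bigl(\frac{p(x_{n+J})}{p(x_n)}-1\Bigr)\frac{v(X-x_{n+J})}{\psi(J)} .
\label{eq:R}
\end{equation}
The sign of $v$ does no harm, since $v$ is not used as a density.

This estimate is useless near zeros of $p$. The general version uses the following result, which is the core of the paper.

\begin{prop}
\label{prop:poly}
Let $P$ be a real polynomial of degree $n\ge2$. There are $\bigO(n\log^6n)$ intervals covering all but finitely many points of $\R$, a real monomial $m(y)=\gamma(y-a)^\nu$ without zeros on each interval, and a table of size $\bigO(n\log^{12}n)$ with the following property. Given one of the intervals and a point $y$ in it, $\bigO(1)$ operations produce a real random variable $Y$ such that
\[
\E Y=P(y)\quad\text{and always}\quad|Y/m(y)-1|\le0.07 .
\]
All implied constants are absolute. For a proof, see Appendix~\ref{app:poly}.
\end{prop}

The proof stores Taylor approximations of $P$ on a tree of discs and telescopes them along the path to $y$. Using every disc on the path would fail, because a truncation error on a large disc can exceed $|P(y)|$ when $y$ lies deep in a cluster of zeros. We therefore keep a disc only if its approximation is more accurate than those on all later discs.

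\subsection{Step 3: choosing between the candidates}

\begin{prop}
\label{prop:choice}
Let $p$ and $q$ be densities with $q>0$ almost everywhere. Let $(X_1,R_1)$ and $(X_2,R_2)$ be independent copies of a pair $(X,R)$ with $X\sim q$, $\E[R\mid X]=p(X)/q(X)$ and $R\in[\frac12,\frac32]$. Then the output of Algorithm~\ref{alg} has density $p$. For a proof, see Appendix~\ref{app:main}.
\end{prop}

\subsection{Computational complexity}

\begin{theorem}
\label{thm:main}
For every FBM on the circle of degree $N\ge2$, the general version of Algorithm~\ref{alg} returns an exact sample. Its number of operations is bounded by an absolute constant, and its table has size $\bigO(N\log^{12}N)$. Given the complex zeros, the table can be built with polynomially many operations, integer parts being allowed during this construction.
\end{theorem}

\begin{theorem}
\label{thm:grid}
For every $d$ there is a constant $C_d\ge1$ with the following property. Let $p$ be a density on $[-1,1)^d$ that is a trigonometric polynomial of degree at most $N\ge1$ in each variable, with $\max p\le\kappa\min p$. If $L\ge C_d\sqrt\kappa N$, the grid version of Algorithm~\ref{alg} returns an exact sample in $\bigO(d)$ operations. Its table has size $\bigO(K^d)$ and is obtained by an FFT and the set-up of the alias method.
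\end{theorem}

The proofs are in Appendices~\ref{app:main} and~\ref{app:grid}. Table~\ref{tab} compares the methods on the circle.

\begin{table}[t]
\centering
\begin{tabular}{@{}lccc@{}}
\toprule
\textbf{Method}&Exact&Worst-case time&Table size\\
\midrule
DAAS~\cite{daas}&no&$\bigO(1)$&$\bigO(K)$\\
Rejection&yes&unbounded&$\bigO(N)$\\
Shifted grid&yes&$\bigO(N\log N)$&$\bigO(N)$\\
Theorem~\ref{thm:grid} ($\kappa<\infty$)&yes&$\bigO(1)$&$\bigO(\sqrt\kappa N)$\\
Theorem~\ref{thm:main}&yes&$\bigO(1)$&$\bigO(N\log^{12}N)$\\
\bottomrule
\end{tabular}
\caption{Cost of one sample from an FBM on the circle.}
\label{tab}
\end{table}

\subsection{Lower bounds}

\begin{theorem}
\label{thm:lower}
Consider a loop-free program that reads at most $t$ entries from a table of fixed size $S$. The contents of the table may depend on $p$ in any way.
\begin{enumerate}
\item If the program samples every FBM of degree $N$ on the circle exactly, then $S\ge N$.
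\item If it is deterministic and, given $x$, returns $p(x)$ for every such FBM, then $t\ge2N$.
\item Let $d\ge2$ and let $N\ge2$ be even. If it samples every strictly positive FBM of degree $N$ on $[-1,1)^d$ exactly, then $t\ge(N+1)^d-1$.
\end{enumerate}
\end{theorem}

For a proof, see Appendix~\ref{app:lower}. The proof shows that a piece of the zero set of $p$ must be determined by the entries read in a single run. On the circle, such a piece is one point. In higher dimensions, it can determine the whole density.

Part 3 is nearly tight. Take a grid with $K=N+1$ points per axis and a uniform shift $u\in[0,2/K)^d$. The numbers $(2/K)^dp(x_k+u)$ sum to one, since all nonzero frequencies cancel. If $k$ is drawn with these probabilities, then $x_k+u$ has density $p$. This reads $2(N+1)^d$ real coefficients.

\section{Conclusion}
\label{sec:conclusion}

In exact real arithmetic, band-limited densities on the circle have an analogue of the alias method, with constant worst-case time and a table of nearly optimal size. In the same model, their evaluation needs linearly many reads, and the analogue fails in higher dimensions unless the table may grow with the ratio $\kappa$.

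These are results about operation counts. We have not analyzed rounding errors or run experiments, and the constants and the exponent $12$ have not been optimized. It remains open whether a table of size $\bigO(N)$ allows constant time for every FBM on the circle.

\appendices

\section{Proof of Proposition~\ref{prop:poly}}
\label{app:poly}

We may assume that $P(z)=\prod_{j=1}^n(z-\zeta_j)$, with the real parts $\alpha_j=\Re\zeta_j$ in increasing order. Put
\[
\epsilon=1/200,\qquad B=8n/\epsilon,\qquad H=(16B+1)^{\log_2n},
\]
so that $\log(HB)=\bigO(\log^2n)$. The letter $C$ denotes absolute constants. For real $y$, let $d_k(y)$ be the $k$th smallest of the distances $|y-\zeta_j|$, with $d_k(y)=\infty$ for $k>n$. For $k\le n$ this function is $1$-Lipschitz.

\subsection{Hubs}

A \emph{hub} is a pair $(k,a)$, where $k\le n$ is a power of two, $a\in\{\alpha_k,\alpha_{2k},\alpha_{3k},\dots\}$ and $d_{2k}(a)>0$. Its \emph{radius} is $r(k,a)=d_{2k}(a)/B$. There are at most $n/k$ hubs for each $k$. Exactly one hub has $2k>n$ and hence infinite radius. We call it the \emph{root}.

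\begin{lemma}
\label{lem:hub}
Let $k_0\le n$ be a power of two, and let $d_{k_0}(y)>0$. There are a hub $(k,a)$ with $k\ge k_0$ and a number $\rho$ such that
\[
d_{k_0}(y)\le\rho\le Hd_{k_0}(y),\qquad|y-a|\le\rho\le r(k,a)/16 .
\]
\end{lemma}

\begin{IEEEproof}
Take the least power of two $k\ge k_0$ with $d_{2k}(y)>(16B+1)d_k(y)$, and put $\rho=d_k(y)$. Then $k\le n$, and minimality gives $\rho\le Hd_{k_0}(y)$. The interval $[y-\rho,y+\rho]$ contains $\alpha_j$ for $k$ consecutive indices $j$, one of which is a multiple of $k$. Let $a$ be that point. Then $d_{2k}(a)\ge d_{2k}(y)-\rho>16B\rho$.
\end{IEEEproof}

A \emph{ring} of the hub $(k,a)$ is an interval $\{y:2^i\le\pm(y-a)\le2^{i+1}\}$, for either sign and any integer $i$ with $2^i\le r(k,a)/16$. For this ring, the zero $\zeta_j$ is
\begin{itemize}
\item \emph{inner} if $|\zeta_j-a|\le2^i/B$,
\item \emph{outer} if $|\zeta_j-a|\ge2^iB$,
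\item \emph{near} otherwise.
\end{itemize}
A ring without near zeros is \emph{plain}. Near zeros satisfy $|\zeta_j-a|<d_{2k}(a)$, so fewer than $2k$ zeros are near for any of the rings of this hub. Each is near for $\bigO(\log n)$ of them. If $\lambda$ denotes the number of near zeros of a ring, summing over all hubs gives
\begin{equation}
\sum_{\text{rings}}\lambda=\bigO(n\log^2n).
\label{eq:near}
\end{equation}
The \emph{cells} of a ring are the intervals obtained from it by repeated halving whose length $\ell$ satisfies $2^i/(HB)\le\ell\le2^i/16$. Those of length $2^i/16$ are its \emph{top cells}.

\subsection{The tree}

Hubs and cells are the \emph{nodes}. Each node has a closed disc $\Delta\subset\mathbb C$ with center $c$ and radius $r$, a base point $a$, and a set $I$ of indices.
\begin{itemize}
\item For a hub $(k,a)$, we take $c=a$, $r=r(k,a)$ and $I=\emptyset$.
\item For a cell, $c$ is its midpoint, $r=4\ell$, $a$ is the point of its hub, and $I$ indexes the inner zeros of its ring.
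\end{itemize}
For every node other than the root, define
\begin{align*}
b(z)&=(z-a)^{|I|},&G(z)&=2|b(z)|\prod_{j\notin I}(|c-\zeta_j|+r),\\
\omega_j&=\frac r{|c-\zeta_j|+r},&\omega&=\sum_{j\notin I}\omega_j,\qquad u=1+\omega .
\end{align*}
On the disc of a cell, $|z-a|\ge\frac342^i\ge r$, and so $|\zeta_j-a|\le(2/B)|z-a|$ for $j\in I$. Since $2n/B=\epsilon/4$, every node other than the root satisfies, on $\Delta$,
\begin{align}
|b(z)|&\le2\prod_{j\in I}|z-\zeta_j|,\label{eq:b}\\
G(z)&\ge\prod_{j=1}^n\max(|z-\zeta_j|,r)\ge|P(z)| .\label{eq:G}
\end{align}
Also, $|z-\zeta_j|\ge(1-2\omega_j)(|c-\zeta_j|+r)$ on $\Delta$. With~\eqref{eq:b}, this gives
\begin{equation}
G\le8|P|\ \text{ on }\Delta\qquad\text{if }\omega\le\epsilon .
\label{eq:flat}
\end{equation}
A hub other than the root has $\omega\le2k-1+n/B\le2k$. A cell of a plain ring has $\omega\le n/(4(B-2))\le\epsilon$.

The parent of a top cell is its hub. The parent of any other cell is the cell of which it is a half. For a hub $(k,a)$ of finite radius $r$, apply Lemma~\ref{lem:hub} with $y=a$ and $k_0=2k$. It gives a hub $(k_1,a_1)$ with $k_1\ge2k$, and $Br\le\rho\le HBr$.
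\begin{itemize}
\item If $|a-a_1|\le64r$, the parent is $(k_1,a_1)$.
\item Otherwise $a$ lies in a ring of $(k_1,a_1)$ with $32r<2^i\le HBr$. The parent is a cell of this ring that contains $a$ and has length $\ell\in[r,2r)$.
\end{itemize}
On the way to the root, $k$ at least doubles from one hub to the next, with $\bigO(\log(HB))$ cells in between. Hence the tree has depth $\bigO(\log^3n)$.

Let primes mark the data of a child, and put $s=|c-c'|+r'$. There are four cases:
\[
\begin{array}{ll}
\text{hub to cell:}&s\le9r'\le9r/64,\\
\text{hub to hub:}&s\le65r',\quad s\le2\rho\le r/8,\\
\text{cell to cell:}&r=2r',\quad s=9r/16,\\
\text{cell to hub:}&r<8r',\quad s\le\min(2r',3r/8).
\end{array}
\]
Thus $\Delta'$ lies in the disc $|z-c|\le s$, where $s\le\frac23r$ and $s\le65r'$. If the parent is a cell, then also $r\le8r'$ and $I'\subseteq I$.

\subsection{Local approximations}

Let $\Lambda=C_1\log^3(2n)$, with a large constant $C_1$ fixed below. The tree does not depend on $C_1$. For a node other than the root, put $D=\lceil\Lambda u\rceil$. For a polynomial $F$, let $\Pi F$ be $b$ times the sum of the first $D$ terms of the Taylor series of $F/b$ at $c$. We call its $D$ summands, which have the form $\text{const}\cdot(z-a)^{|I|}(z-c)^k$, its \emph{terms}.

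Put $T=\Pi P$. For the root, put $T=P$, written as the sum of its $n+1$ Taylor terms at $a$. Let $T^\sharp(z)$ be the sum of the absolute values of the terms of $T$. By~\eqref{eq:G}, the constant $G/|b|$ bounds $|P/b|$ on $\Delta$. For $|z-c|\le\theta r$ with $\theta\le\frac23$, Cauchy's estimates therefore give
\begin{equation}
T^\sharp(z)\le3G(z),\qquad|P(z)-T(z)|\le3\theta^DG(z).
\label{eq:taylor}
\end{equation}

\begin{lemma}
\label{lem:step}
On the disc $\Delta'$ of a child,
\begin{equation}
T^\sharp\le e^{Cu'}G' .
\label{eq:I}
\end{equation}
If the parent is not the root and $\theta=s/r$, then on $\Delta'$ also
\begin{equation}
G\le\theta^{-Cu}G' .
\label{eq:II}
\end{equation}
\end{lemma}

\begin{IEEEproof}
We start with~\eqref{eq:II}. With $\delta=|c-\zeta_j|$,
\[
\log\frac{\delta+r}{\delta+s}=\int_s^r\frac x{\delta+x}\,\frac{dx}x\le\omega_j\log\frac1\theta .
\]
Fix $z\in\Delta'$ and let $e_j=\max(|z-\zeta_j|,r')$. Then $\delta+s\le|z-\zeta_j|+2s\le e_j(1+130r'/e_j)$, and
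\[
\frac{r'}{e_j}\le\frac r{\max(|z-\zeta_j|,r)}\le3\omega_j .
\]
Multiply these bounds over $j\notin I$. Using~\eqref{eq:b} for the parent and~\eqref{eq:G} for the child, we get $G\le4\theta^{-\omega}e^{390\omega}G'$. As $\theta\le\frac23$, this proves~\eqref{eq:II}.

Suppose that the parent is a cell. From $I'\subseteq I$, $r\le8r'$ and $|c'-\zeta_j|+r'\le|c-\zeta_j|+r$ we get $u\le8u'$. Also $\theta\ge\frac18$. So~\eqref{eq:I} follows from~\eqref{eq:taylor} and~\eqref{eq:II}.

Suppose that the parent is a hub, possibly the root. Its terms are Taylor terms of $P$ at $a=c$, so
\[
T^\sharp(z)\le\prod_{j=1}^n(|a-\zeta_j|+|z-a|).
\]
If $j\in I'$, the child is a cell with the same base point $a$, and the $j$th factor is at most $(1+2/B)|z-a|$. If $j\notin I'$, it is at most $|c'-\zeta_j|+2s\le(|c'-\zeta_j|+r')(1+130\omega_j')$. Hence $T^\sharp\le e^{130\omega'}G'$.
\end{IEEEproof}

\subsection{The table}

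Call a cell of a non-plain ring \emph{reached} if all larger cells of that ring containing it have $\omega>\epsilon$. A reached cell with $\omega\le\epsilon$ is \emph{terminal}. We store the hubs, their ancestors in the tree, and the reached cells. For each stored node we record the coefficients of $T$. For each ancestor of that node, with approximation $T^*$, we also record the $D$ coefficients of $\Pi(T^*-P)$.

To bound the size, consider all cells of one length $\ell$ in a ring with $\lambda\ge1$ near zeros. Their centers are $\ell$ apart. So each near zero contributes $\bigO(\log(2^i/\ell))$ to the sum of their values of $\omega$, while the outer zeros together contribute at most $4n/(B-2)\le1$. The sum of $\omega$ over all cells of the ring is thus $\bigO(\lambda\log^4n)$. The same bound holds for the number of reached cells, since each is a top cell or a child of a cell with $\omega>\epsilon$.

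The hubs other than the root contribute $\bigO(n\log n)$ to the sum of $u$. Their ancestors include $\bigO(n\log^2n)$ cells, and each of these either has $\omega\le\epsilon$ or has had its $\omega$ counted already. By~\eqref{eq:near}, the sum of $u$ over the stored nodes is $\bigO(n\log^6n)$. Multiplying by $\Lambda$ and by the depth gives $\bigO(n\log^{12}n)$ coefficients. No stored expansion has more than $D_{\max}=\lceil\Lambda(n+1)\rceil$ terms.

Every real $y$ that is neither a zero of $P$ nor the point of a hub lies in a plain ring or in a terminal cell. Indeed, Lemma~\ref{lem:hub} with $k_0=1$ places $y$ in a ring with $2^i\le Hd_1(y)$. A smallest cell of this ring containing $y$ has $r\le8d_1(y)/B$, and hence $\omega\le8n/B=\epsilon$.

We merge consecutive plain rings of a hub into maximal \emph{runs}. The inner zeros are the same throughout a run. By~\eqref{eq:near}, there are $\bigO(n\log^2n)$ runs.

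\subsection{The main term}

Let $y$ lie in a terminal cell or in a run. Its \emph{last node} is that cell, or the hub of the run, respectively. Let $T$ be the approximation of the last node, and let $t_k$ be its $k$th term at $y$, with $t_k=0$ for indices out of range. Let $\nu$ be the number of inner zeros of the ring, and put
\[
m(z)=(z-a)^\nu\prod_{\zeta_j\text{ not inner}}(c-\zeta_j),
\]
where $c$ is the center of the last node. This monomial is real, because conjugate zeros are classified alike.

For a terminal cell, $P/m$ is on $\Delta$ a product of factors $1+\delta_j$ with $\sum|\delta_j|\le\epsilon/4+2\omega\le3\epsilon$. For a run, the same holds on the annulus $|y-a|/2\le|z-a|\le2|y-a|$, with $\sum|\delta_j|\le4n/B\le\epsilon$. In both cases $|P/m-1|\le4\epsilon$ there. Put $k_*=0$ in the first case and $k_*=\nu$ in the second. This index is in range, since a hub other than the root has $\nu\le2\omega<D$. Cauchy's estimates give
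\[
\bigl|t_{k_*+j}-\mathbf 1_{j=0}\,m(y)\bigr|\le4\epsilon\,2^{-|j|}|m(y)| .
\]
Draw $J$ with probability $\chi(j)\propto2^{-|j|}$, $|j|\le D_{\max}$, from one shared alias table. Then $\chi(j)\ge2^{-|j|}/3$, so
\[
Y_1=m(y)+\frac{t_{k_*+J}-\mathbf 1_{J=0}\,m(y)}{\chi(J)}
\]
satisfies $\E Y_1=T(y)$ and $|Y_1-m(y)|\le12\epsilon|m(y)|$.

\subsection{The correction}

Number the nodes from the root to the last node by $0,\dots,M$, and use these numbers as subscripts. It remains to estimate $P(y)-T_M(y)$, which vanishes if $M=0$. Assume $M\ge1$.

For $1\le l<M$, let $\theta_l$ be the value of $\theta$ in Lemma~\ref{lem:step} for node $l$ and its child $l+1$. For a terminal cell, put $\theta_M=\frac23$. For a run, let $\theta_M$ be the value of $\theta$ for the hub and the top cell containing $y$, which need not be stored. Define
\[
g_l=u_l\log(1/\theta_l)\ge\log\tfrac32,\qquad\text{so that}\quad\theta_l^{D_l}\le e^{-\Lambda g_l}.
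\]
The discs are nested, and $|y-c_l|\le\theta_lr_l$ for $1\le l\le M$. By~\eqref{eq:flat}, together with~\eqref{eq:II} in the case of a run, $G_M(y)\le e^{Cg_M}|P(y)|$. Repeated use of~\eqref{eq:II} gives
\begin{equation}
G_j(y)\le e^{C(g_j+\dots+g_M)}|P(y)|,\qquad1\le j\le M .
\label{eq:down}
\end{equation}

We now select a subsequence of the path. Start at $i=0$. From $i<M$, \emph{step} to the last index $j\in\{i+1,\dots,M\}$ at which $g$ is largest. This ends at $M$, and every step $(i,j)$ satisfies
\begin{equation}
g_l\le g_j\ \text{ for all }l>i,\qquad g_j\le g_i\ \text{ if }i>0 .
\label{eq:record}
\end{equation}
Since $T_0=P$, the difference $P-T_M$ is the sum over the steps of
\begin{equation}
T_i-T_j=(T_i-\Pi_jT_i)+\Pi_j(T_i-P).
\label{eq:split}
\end{equation}

\emph{The first part of~\eqref{eq:split}.} Let $\xi$ be uniform on the boundary of $\Delta_j$, and let $\tau=(y-c_j)/(\xi-c_j)$. Cauchy's formula for the Taylor remainder reads
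\[
(T_i-\Pi_jT_i)(y)=\E\Bigl[T_i(\xi)\,\frac{b_j(y)}{b_j(\xi)}\,\frac{\tau^{D_j}}{1-\tau}\Bigr].
\]
Apply~\eqref{eq:I} to node $i$, and~\eqref{eq:II} to nodes $i+1,\dots,j-1$. By~\eqref{eq:record}, this gives $T_i^\sharp\le e^{CMg_j}G_j$ on $\Delta_j$. Note that $g_i$ does not appear. Moreover, $G_j(\xi)|b_j(y)/b_j(\xi)|=G_j(y)$ and $|\tau|\le\theta_j$. By~\eqref{eq:down}, each term of $T_i$ therefore contributes at most
\[
3e^{-(\Lambda-CM)g_j}|P(y)|
\]
in absolute value to the integrand.

\emph{The second part of~\eqref{eq:split}.} It is stored in the table, and it vanishes for $i=0$. For $i>0$, \eqref{eq:taylor}, \eqref{eq:II} and~\eqref{eq:record} give, on $\Delta_j$,
\[
|T_i-P|\le3e^{-\Lambda g_i}G_i\le3e^{-(\Lambda-CM)g_i}G_j .
\]
By Cauchy's estimates and~\eqref{eq:down}, each term of $\Pi_j(T_i-P)$ at $y$ is at most $3e^{-(\Lambda-CM)g_i}|P(y)|$ in absolute value, after enlarging $C$.

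Now draw a uniform step, the point $\xi$, and one uniform term of each of the two parts. Multiply each term by the number of terms in its part, add the two, and multiply by the number of steps. The result $Y_2$ has mean $P(y)-T_M(y)$. Since $M=\bigO(\log^3n)$, we can choose $C_1$ so that $\Lambda>CM$ and
\[
|Y_2|\le6MD_{\max}\bigl(\tfrac23\bigr)^{\Lambda-CM}|P(y)|\le\epsilon|P(y)|\le2\epsilon|m(y)| .
\]
Thus $Y=\Re(Y_1+Y_2)$ has mean $P(y)$, and $|Y/m(y)-1|\le14\epsilon=0.07$.

On a terminal cell, the list of steps is constant. On a run, only $g_M$ depends on $y$, and it is monotone in $|y-a|$. The list is determined by comparing $g_M$ with $g_1,\dots,g_{M-1}$. So the run splits into $\bigO(\log^3n)$ intervals on which the list is constant. These intervals and the terminal cells are the $\bigO(n\log^6n)$ intervals of the proposition. Each stores its monomial and its list of steps.

Computing $Y$ involves three stored terms and $\bigO(1)$ further entries. In polar form, each integer power takes $\bigO(1)$ operations, with arguments of $\sin$ bounded in terms of $n$. This proves Proposition~\ref{prop:poly}.

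Given the $\zeta_j$, the construction uses only sorting, comparisons, elementary functions, integer parts and power series arithmetic. It takes polynomially many such operations. \hfill\IEEEQED

\section{Proofs of Proposition~\ref{prop:choice} and Theorem~\ref{thm:main}}
\label{app:main}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:choice}]
The number $(1+R_1-R_2)/2$ lies in $[0,1]$, and $\E R_2=\int p=1$. By symmetry and independence, the output lies in a set $V$ with probability
\begin{align*}
\E\bigl[\mathbf 1_V(X_1)(1+R_1-R_2)\bigr]&=\int_Vq+\int_Vp-\int_Vq\\
&=\int_Vp .
\end{align*}
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
On the half circle $|x|\le\frac12$, put $y=\tan(\pi x/2)\in[-1,1]$. Then $e^{-\pi ix}=(1-iy)/(1+iy)$, so $p(x)\,dx=f(y)\,dy$ with
\[
f(y)=\frac{P(y)}{(1+y^2)^{N+1}} .
\]
Here $P$ is a positive multiple of $|\sum_ka_k(1-iy)^k(1+iy)^{N-k}|^2$. It is a real polynomial of even degree at most $2N$, and its zeros are obtained directly from the complex zeros of the FBM. The other half circle is treated in the same way, with $(-1)^ka_k$ in place of $a_k$. We work on the disjoint union of the two copies of $[-1,1]$.

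Apply Proposition~\ref{prop:poly} on each copy. If $P$ is constant, take $Y=m=P$ instead. Refine the cover to a partition into $\bigO(N\log^6N)$ intervals of length at most $1/(20(N+1))$. On such an interval, with midpoint $y_0$, put
\[
\tilde q(y)=\frac{m(y)}{(1+y_0^2)^{N+1}},\qquad\hat f=\frac Y{(1+y^2)^{N+1}} .
\]
As $P\ge0$, the monomial $m$ is positive there. The logarithm of $(1+y^2)^{N+1}$ varies by at most $1/20$, so $\hat f/\tilde q\in[0.88,1.13]$. Taking expectations and integrating, $1/\!\int\tilde q$ lies in the same interval.

Put $q=\tilde q/\!\int\tilde q$ and $R=\hat f/q$. Then $\E[R\mid y]=f(y)/q(y)$ and $R\in[\frac12,\frac32]$.

To sample from $q$, choose an interval by the alias method. If $|y-a|$ ranges over $[z_1,z_2]$ on it, take
\[
|y-a|=\bigl(z_1^{\nu+1}+U(z_2^{\nu+1}-z_1^{\nu+1})\bigr)^{1/(\nu+1)},
\]
with $U$ uniform on $[0,1]$. Proposition~\ref{prop:choice} now gives an exact sample from $f$, and one $\arctan$ maps it back to the circle.
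\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:grid}}
\label{app:grid}

\begin{IEEEproof}
The ancestor probabilities sum to one, because $K>N$. Let $h$ be a trigonometric polynomial of degree at most $N\le L$ in each variable. The function $y\mapsto h(y)\prod_is_L(x_i-y_i)^3$ has degree at most $N+3(L-1)/2\le(K-1)/2$. Trigonometric interpolation on the grid, evaluated at $y=x$, gives
\[
h(x)=\sum_kh(x_k)\,v(x-x_k).
\]
Taking $h=p$ and $h=1$ shows that~\eqref{eq:R} has conditional mean $p(X)/p(x_n)=p(X)/q(X)$.

For $|y|\le1$ we have $|s_L(y)|\le\min(1,1/(L|y|))$. Also $X-x_{n+J}=2(U-J)/K$ modulo $2$, and $K=5L$. With $W=\prod_i(1+|J_i|)$, this gives
\[
|v(X-x_{n+J})|/\psi(J)\le C_d'\,W^{-2},
\]
where $C_d'$ depends only on $d$.

On each coordinate line, the Fejér--Riesz theorem writes $\sqrt p$ as the modulus of a polynomial of degree at most $N$ in $e^{\pi ix_i}$. By Bernstein's inequality, $\sqrt p$ is Lipschitz on that line with constant $\pi N\sqrt{\max p}$. Put $\eta=2\pi N\sqrt\kappa/K$. Since $\|J\|_1\le W$, for $\eta\le1$ we obtain
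\[
\Bigl|\frac{p(x_{n+J})}{p(x_n)}-1\Bigr|\le2\eta W+\eta^2W^2\le3\eta W^2 .
\]
Hence $|R-1|\le3\eta C_d'\le\frac12$ if $C_d$ is large enough, and Proposition~\ref{prop:choice} applies. The table holds the grid values and the alias tables for $n$ and $J$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\subsection{Definability}

\emph{Definable} means definable in the o-minimal structure $\R_{\mathrm{an},\exp}$. All operations of Section~\ref{sec:fbm} are definable, and hence so is every loop-free program. We use the following standard facts~\cite{dm}.
\begin{itemize}
\item Definable sets and maps have finite $C^1$ cell decompositions, and countable definable sets are finite.
\item Closure preserves dimension, and the boundary of a definable subset of $\R^e$ has dimension less than $e$.
\item The critical values of a definable $C^1$ map into $\R^d$ have dimension less than $d$.
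\item Dimension is definable in families. It cannot increase under a definable map, and is preserved if the fibers are finite.
\end{itemize}
We also use the theorem on Hausdorff limits~\cite{dries,ls}. Consider a definable family of nonempty compact subsets of a fixed cube, with a parameter set of dimension $t$. The Hausdorff limits of its members form a definable family with a parameter set of dimension at most $t$. Furthermore, a limit of members of dimension at most $e$ has dimension at most $e$.

We may assume that the program makes exactly $t$ reads, and that its randomness is a uniform point $u\in[0,1]^e$ with $e\ge1$. A \emph{component} is a definable map $\varphi:E\to[-1,1]^d$ with $E\subseteq[0,1]^e$. Its \emph{measure} is the image under $\varphi$ of Lebesgue measure on $E$.

For $\sigma\in\{1,\dots,S\}^t$ and $w\in\R^t$, let $E_{\sigma,w}$ be the set of $u$ for which the program requests the addresses $\sigma$ when it receives the values $w$. Let $\varphi_{\sigma,w}$ be its output on this set. These components form a definable family $\mathcal F$ with a parameter set of dimension $t$. For any table, the law of the output is the sum over $\sigma$ of the measures of $\varphi_{\sigma,w(\sigma)}$, where $w(\sigma)$ lists the entries at $\sigma$.

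For a component $\varphi$, let $O(\varphi)$ be the set of its values at those interior points of $E$ near which it is $C^1$ with derivative of rank $d$. This set is open, and it is definable uniformly in families.

\begin{lemma}
\label{lem:zeros}
Let $p$ be a continuous density that is positive on a dense set. If $p$ is a finite sum of measures of components, then every zero of $p$ lies in $\partial O(\varphi)$ for one of these components.
\end{lemma}

\begin{IEEEproof}
By the submersion theorem, the measure of $\varphi$ dominates a positive multiple of Lebesgue measure near each point of $O(\varphi)$. So $p>0$ on $O(\varphi)$. Almost every point of $E$ is an interior point near which $\varphi$ is $C^1$, and the critical values form a null set. Hence the sets $O(\varphi)$ together have probability one under $p$, and their union is dense. A zero of $p$ thus lies in the closure of one of them, but not in the set itself.
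\end{IEEEproof}

\begin{lemma}
\label{lem:limit}
There is a definable family $\mathcal F^*$ of components, with a parameter set of dimension at most $t$, such that every sequence in $\mathcal F$ has a subsequence whose measures converge weakly to the measure of a member of $\mathcal F^*$.
\end{lemma}

\begin{IEEEproof}
For $\varphi\in\mathcal F$, let $\Gamma$ be the closure of its graph. Let $\Sigma$ be the union of $\partial[0,1]^e$, $\partial E$, and the closure of the set of discontinuities of $\varphi$. Then $\dim\Gamma\le e$ and $\dim\Sigma<e$. Place $\Gamma$ and $\Sigma$ in separate cubes, and apply the theorem on Hausdorff limits to their union. The limit pairs $(\Gamma^*,\Sigma^*)$ form a definable family with a parameter set of dimension at most $t$. Applied to each set separately, the theorem gives $\dim\Gamma^*\le e$ and $\dim\Sigma^*<e$.

Let $E^*$ consist of the points $u\notin\Sigma^*$ over which $\Gamma^*$ has exactly one point, and let that point define $\varphi^*(u)$. These components form $\mathcal F^*$.

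Given a sequence $\varphi_i$, pass to a subsequence with $(\Gamma_i,\Sigma_i)\to(\Gamma^*,\Sigma^*)$. By cell decomposition, almost every $u$ is the center of a closed ball $V$ that misses $\Sigma^*$, and over which $\Gamma^*$ is a finite union of disjoint continuous graphs. For large $i$, the ball misses $\Sigma_i$. So either it misses $E_i$, or it lies in $E_i$ and $\varphi_i$ is continuous on it.

If there are no graphs over $V$, then $u\notin E_i$ for large $i$. Otherwise $V\subseteq E_i$ for large $i$. The graph of $\varphi_i$ over the concentric ball of half the radius is then connected, so it stays close to a single one of the limit graphs. Since every point of $\Gamma^*$ over $u$ is approached by $\Gamma_i$, there is only one limit graph, and $\varphi_i(u)\to\varphi^*(u)$. Bounded convergence completes the proof.
\end{IEEEproof}

\subsection{Part 1}

For each table, the union over $\sigma$ of the sets $\partial O(\varphi_{\sigma,w(\sigma)})$ is finite, and it depends definably on the table. Any $N$ distinct points of $(-1,1)$ are the zeros of some FBM. By Lemma~\ref{lem:zeros}, they all lie in this finite set for some table. Consider the pairs consisting of a table and an $N$-tuple from its finite set. They form a definable set of dimension at most $S$, whose projection to the tuples has dimension $N$. Hence $S\ge N$.

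\subsection{Part 2}

Define $\varphi_{\sigma,w}$ as before, with the query point $x$ in place of $u$. For each FBM $p$, one of the finitely many sets $E_{\sigma,w(\sigma)}$ contains an interval. Relate $p$ to $(\sigma,w)$ if $\varphi_{\sigma,w}=p$ on some open interval. This relation is definable. Distinct FBMs related to the same $(\sigma,w)$ have disjoint intervals, by analyticity. So there are countably many of them, and hence finitely many. The FBMs form a set of dimension $2N$, which gives $t\ge2N$.

\subsection{Part 3}

Consider the real trigonometric polynomials $A$ of degree at most $N/2$ in each variable with constant coefficient $1$. They form an affine space of dimension $(N+1)^d-1$. In the variables $z_i=e^{\pi ix_i}$, the product $(z_1\cdots z_d)^{N/2}A$ is a polynomial of degree at most $N$ in each variable.

For $d\ge2$, by Bertini's theorem, the polynomials of this degree are irreducible outside a proper algebraic cone. The real trigonometric polynomials form a real form of this space of polynomials, so they are Zariski dense in it. Hence those $A$ that lie outside the cone and take a negative value form a nonempty open semialgebraic set $\mathcal A$.

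For $A\in\mathcal A$, the zero set $Z_A$ separates the open cube, so it has dimension $d-1$. Distinct $A,A'\in\mathcal A$ give irreducible polynomials that are not proportional. Therefore
\begin{equation}
\dim(Z_A\cap Z_{A'})\le d-2 .
\label{eq:meet}
\end{equation}

For $\delta>0$, the density proportional to $A^2+\delta^2=|A+i\delta|^2$ is a strictly positive FBM of degree $N$. It is thus a sum of $S^t$ measures from $\mathcal F$. Let $\delta\to0$, and apply Lemma~\ref{lem:limit} to each of the summands. The density proportional to $A^2$ is then a finite sum of measures from $\mathcal F^*$. By Lemma~\ref{lem:zeros}, some $\varphi\in\mathcal F^*$ satisfies
\begin{equation}
\dim\bigl(Z_A\cap\partial O(\varphi)\bigr)=d-1 .
\label{eq:rel}
\end{equation}

Fix $\varphi$, and decompose $\partial O(\varphi)$ into finitely many cells of dimension at most $d-1$. If $A$ satisfies~\eqref{eq:rel}, then $Z_A$ contains a nonempty relatively open subset of a cell of dimension $d-1$. By~\eqref{eq:meet}, these subsets are disjoint for distinct $A$. So only countably many $A$ satisfy~\eqref{eq:rel}, and since the relation is definable, only finitely many do.

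The relation~\eqref{eq:rel} therefore has dimension at most $t$, and it projects onto $\mathcal A$. Hence $t\ge(N+1)^d-1$. \hfill\IEEEQED

\end{document}
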